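# The Price of Block Weights in Boosting: Minimax Errors for Independent Data and Lower Bounds for Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

BlockBoost, introduced for time series by Alagbe, Bamogo and Beaulac, is a version of AdaBoost whose weights are constant on blocks of $L$ consecutive observations. We ask how small an error any algorithm can reach under this constraint. The algorithm has $T$ noiseless observations and black-box access to a learner of edge $\gamma$ over an undisclosed class of VC-dimension at most $d$, where $d\ge6$. Its computation and its aggregation rule are unrestricted.

For i.i.d. data, fixed $L$ and $\gamma$, and $T\ge d$, the minimax error is $\Theta((d/T)^{1/k})$ with $k=\lfloor(1-2\gamma)L\rfloor+1$. If the learner minimizes the weighted error exactly, as in BlockBoost, then $k=\lfloor2L/3\rfloor+1$ for $\gamma\le1/6$, and $k$ drops to $1$ for $\gamma>1/6$.

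For i.i.d. data with $d,\gamma$ fixed and $L\to\infty$, we compute the limit of the minimax error for both kinds of learner, as an explicit function of $\lim(\log T)/L$. When $\log T=o(L)$ it is $1/2-\gamma$, which a single call already achieves.

Dependence makes matters worse. For $\gamma\le1/6$ and every $L\ge2$, the worst-case error over one-dependent stationary sequences is at least $1/8$ at every sample size.

## 1 Introduction

A forecaster in finance or economics usually has a single history to learn from, and its observations are not independent. The standard remedy, brought to learning theory by Yu [21], is to cut the history into long blocks so that distant blocks are almost independent. In this tradition the blocks belong to the proof. Lozano et al. [17], for instance, use them to show that regularized boosting is consistent on β-mixing data, while the algorithm still weights individual observations.

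Alagbe, Bamogo and Beaulac [2] move the blocks into the algorithm. Their BlockBoost runs AdaBoost [9] with one weight per block, and they apply a regression version to Value at Risk forecasting. They prove that the fraction of training blocks with nonpositive total margin tends to zero. They also point out that this does not control the error on individual observations, argue informally that long blocks slow the updates, and leave optimality open. Behind these remarks lies a question that concerns every update rule: how much of the equivalence between weak and strong learning [20] survives when the weights must be constant on blocks?

We study this question for noiseless binary classification. The booster sees every label and may combine the hypotheses it receives in any way, but it reaches the hypothesis class only through block-weighted calls to a learner. We distinguish a *weak* learner, which only guarantees edge $\gamma$, from an *exact* learner, which also minimizes the weighted error. We have three objectives.

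The first is the cost of a fixed block size on i.i.d. data. Theorem 3.1 determines the minimax error up to factors depending on $L$ and $\gamma$. For the block size $L=10$ used in the classification experiments of [2], and an exact learner of edge $\gamma\le1/6$, the best worst-case rate is $(d/T)^{1/7}$. Without blocks it is $d/T$.

The second is the regime $L\to\infty$, in which the generalization analysis of [2] takes place. For i.i.d. data and fixed $d,\gamma$, Theorem 4.1 gives the limiting minimax error exactly. A block size tuned to a polynomial mixing rate turns out to allow no boosting at all in the worst case.

The third is the effect of dependence. Theorem 4.5 gives rapidly mixing sequences on which every block-weighted booster fails, however large the sample.

For $L=1$ the problem is well understood. Larsen and Ritzert [16] found the optimal sample complexity of boosting, and Høgsgaard, Larsen and Mathiasen [11] attained it in expectation with a majority of five AdaBoost runs. More recent work gives the tight error of AdaBoost [10] and lower bounds through a margin-sensitive dimension [8]. In all these results the sample size is essentially linear in $1/\varepsilon$. Groups of examples are reweighted in multiple-instance learning [19], and Makhija and Saket [18] prove impossibility results for boosting from aggregate labels. There the individual labels are hidden and accuracy is measured on groups. Blanc et al. [3] study the sample cost of smooth boosting, which bounds the weights instead of tying them together. To our knowledge, no minimax bound was known for block-constant weights with $L\ge2$.

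Several of our tools come from earlier work.

- Black-box lower bounds that hide a random target appear in [13, 14].
- The five-voter argument of Lemma 3.4 adapts [1, 11] to blocks.
- The change of measure in Lemma 4.3 is the one used for parallel boosting in [7].
- Balanced measures of mass twice the error are those of Holenstein's hard-core lemma [12], and refining a partition to reduce an entropy goes back to [15].

The new contributions are the exponents, the transition at $\gamma=1/6$, the two limit formulas, and the constructions that give them.

## 2 Background and Preliminaries

### 2.1 Boosting with block weights

Fix $\gamma\in(0,1/2)$ and an integer $d\ge6$, and put $\theta=2\gamma$. Logarithms are natural.

**Definition 2.1 (Tasks).** A *weak task* consists of a finite set $\mathcal X$, a target $c:\mathcal X\to\{\pm1\}$, a class $H\subseteq\{\pm1\}^{\mathcal X}$ of VC-dimension at most $d$, and a learner $\mathcal W$. The learner maps each distribution $Q$ on $\mathcal X$ to some $h\in H$ with $Q(h\ne c)\le1/2-\gamma$. The task is *exact* if, in addition, $\mathcal W(Q)$ always minimizes $Q(h\neq c)$ over $H$. Ties may be broken in any fixed way.

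By the minimax theorem, every task has a distribution $\pi$ on $H$ with

$$\mathbb E_{g\sim\pi}[c(x)g(x)]\ge\theta\qquad\text{for all }x\in\mathcal X.\tag{2.1}$$

Conversely, under (2.1) any error minimizer is an exact learner.

The data are $(X_t,c(X_t))$ for $t\le T=KL$, where $(X_t)$ is stationary with marginal $P$. They are cut into $K$ consecutive blocks of length $L$.

**Definition 2.2 (Block boosters).** A *block booster* is a possibly randomized algorithm that knows $\mathcal X,\gamma,d$ and the data, but not $H$. It makes finitely many adaptive queries to $\mathcal W$, each a convex combination of the empirical distributions of the blocks. It receives each answer as a function on all of $\mathcal X$. It then outputs an arbitrary classifier $F$, whose error is $P(F\ne c)$.

BlockBoost [2, Algorithm 2] is a block booster with an exact learner. Some restriction on access to $H$ is necessary, since an algorithm that knew $H$ could ignore the learner.

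For i.i.d. data, define

$$\mathcal E_{\rm wk}(K,L)=\inf_{\text{block boosters}}\ \sup_{\text{weak tasks},\,P}\ \mathbb E\,P(F\ne c),$$

and define $\mathcal E_{\rm ex}(K,L)$ in the same way with exact tasks. Thus $\mathcal E_{\rm ex}\le\mathcal E_{\rm wk}$. The symbol $\star$ stands for either subscript.

### 2.2 Mixing and Rademacher complexity

We write $\beta(n)$ for the β-mixing coefficients. A sequence is one-dependent if $\beta(2)=0$. A stationary, irreducible, aperiodic finite Markov chain has exponentially decaying coefficients. Adjoining independent i.i.d. marks, or applying a function coordinatewise, does not increase them [5].

Let $\sigma_i$ be independent uniform signs. For a class $G$ of $\pm1$-valued functions with VC-dimension at most $D$, where $D\ge1$, and any points $x_1,\dots,x_n$,

$$\mathbb E_\sigma\sup_{f\in\operatorname{conv}G}\Big|\sum_{i\le n}\sigma_if(x_i)\Big|\le C_0\sqrt{Dn},\tag{2.2}$$

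with $C_0$ universal. We use (2.2) together with the standard symmetrization and contraction inequalities [4, Chapters 11 and 13]. We also use the Sauer–Shelah bound: $H$ has at most $(em/d)^d$ traces on $m\ge d$ points. The log-sum, data-processing and Pinsker inequalities can be found in [6]. We write $\mathrm{kl}(q\|p)$ for the divergence between two Bernoulli laws.

### 2.3 A limitation of block weights and motivations

Three points already show the obstruction. Let

$$x_0=(+,+,-),\qquad x_+=(+,-,+),\qquad x_-=(+,-,-),$$

with the majority of the coordinates as label and decision stumps as hypotheses. Each coordinate errs on exactly one point, so the edge is $1/6$. Only the third coordinate separates $x_+$ from $x_-$.

Let $(U_t)$ be fair bits. If $(U_t,U_{t+1})=(1,0)$, let $X_t$ be $x_+$ or $x_-$ according to an independent fair coin. Otherwise let $X_t=x_0$. This sequence is one-dependent, and the points $x_\pm$ never occur at adjacent times. Every block of length $L\ge2$ therefore gives them mass at most $\lceil L/2\rceil/L\le2/3$.

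For any block query $Q$, one of the first two coordinates has error at most $Q(\{x_+,x_-\})/2\le1/3$. The third coordinate has error $Q(x_0)\ge1/3$, and its negation errs on both $x_+$ and $x_-$. An exact learner that prefers the first two coordinates in a tie thus never uses the third. Every function of its answers has error at least $1/8$.

So BlockBoost fails here for all $L\ge2$, all sample sizes and all numbers of rounds. AdaBoost reaches zero error in $O(\log T)$ rounds once all three points have appeared.

## 3 Block Boosting with a Fixed Block Size

With independent data, blocks rich in difficult points do occur, but rarely. The minimax error is governed by the number of difficult points that a block needs before the learner is forced to attend to them. Define

$$k_{\rm wk}=\lfloor(1-\theta)L\rfloor+1,\qquad k_{\rm ex}=\begin{cases}\lfloor2L/3\rfloor+1,&\theta\le1/3,\\ 1,&\theta>1/3.\end{cases}$$

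**Theorem 3.1 (Fixed block size, i.i.d. data).** *There is a constant $C=C(L,\gamma)$ such that, for all $d\ge6$, all $T=KL\ge d$ and both kinds of learner,*

$$C^{-1}(d/T)^{1/k_\star}\le\mathcal E_\star(K,L)\le C\,(d/T)^{1/k_\star}.$$

*Proof.* See Appendices A.1 and A.2. □

Equivalently, expected error $\varepsilon$ costs $\Theta(d/\varepsilon^{k_\star})$ observations for small $\varepsilon$. The jump at $\theta=1/3$ has a simple source. Up to that edge, the only useful hypothesis may be wrong on all the easy points, as the third coordinate is in Section 2.3. Above it, there are enough useful hypotheses that are right on a constant fraction of the domain. An exact learner can then be steered toward them by selecting blocks on which they make no mistake.

### 3.1 Lower bounds

All our lower bounds have the same form. Split $\mathcal X$ into *easy* points $\mathcal X_0$ and *hard* points $\mathcal X_1$. For $\xi\in\{\pm1\}^{\mathcal X_1}$, let $c_\xi$ equal $+1$ on $\mathcal X_0$ and $\xi$ on $\mathcal X_1$. Let $H_\xi$ be classes of VC-dimension at most $d$ that satisfy (2.1) for $c_\xi$ and contain a common subclass $H_0$.

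Call $Q$ *uninformative* if, for every $\xi$, the class $H_0$ contains a legal answer to $Q$. In the weak model this means an error of at most $1/2-\gamma$. In the exact model it means an error minimizer over $H_\xi$. Call a sample *good* if all its block queries are uninformative.

**Lemma 3.2.** *Suppose that the law of $(X_t)$ does not depend on $\xi$, and that $P$ is uniform on $\mathcal X_1$. For every block booster there are a sign vector $\xi$ and a learner of the given kind for which*

$$\mathbb E\,P(F\ne c_\xi)\ge\tfrac12\,\mathbb P(\text{good sample})\,P(\mathcal X_1)\big(1-T/|\mathcal X_1|\big).$$

*Proof.* Order $H_0$. Answer an uninformative $Q$ with the first error minimizer in $H_0$, and any other $Q$ with a minimizer over $H_\xi$. This is a learner of the required kind. On a good sample, its answers depend on $\xi$ only through the observed labels. If $\xi$ is drawn uniformly, each unobserved hard point is therefore misclassified with probability $1/2$. At most $T$ hard points are observed. Averaging over $\xi$ gives the claim. □

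In every application $|\mathcal X_1|$ can be taken arbitrarily large for given $T$, so the last factor is arbitrarily close to $1$.

### 3.2 Upper bounds and generalization

Let $\operatorname{mar}_j(f)$ be the mean of $cf$ over block $j$. After receiving $h$, BlockBoost multiplies the weight of block $j$ by $\exp(-\text{step}\cdot\operatorname{mar}_j(h))$. We use this update with a constant step.

**Lemma 3.3.** *Let $T\ge d$, $1\le k\le L$ and $\theta_0>1-k/L$. Put*

$$\tau=\tfrac12(\theta_0-1+k/L),\qquad M=\lceil2\tau^{-2}\log(eT/d)\rceil.$$

*Let $\mathcal B$ be a nonempty family of blocks such that every block query $Q$ formed from $\mathcal B$ receives an answer $h$ with $\mathbb E_Q[ch]\ge\theta_0$. Run BlockBoost on $\mathcal B$ for $M$ rounds with step $\tau$, and let $f$ be the average of the answers. Then, in all but at most $d$ blocks of $\mathcal B$, the mean of $cf$ over the first $k$ entries is at least $\tau$.*

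The next lemma turns such a statement about blocks into a bound for individual points, without a logarithmic loss.

**Lemma 3.4.** *Let $1\le k\le L$, $\tau,a_0\in(0,1]$ and $D\ge1$. Let $G$ be a class of VC-dimension at most $D$. Fix $U\subseteq\mathcal X$ and $V\subseteq\mathcal X^{L-k}$ with $P^{L-k}(V)\ge a_0$. Let $f\in\operatorname{conv}G$ be a function of $n$ independent blocks of law $P^L$.*

*Call a block* violated *if it lies in $U^k\times V$ and the mean of $cf$ over its first $k$ entries is less than $\tau$. Suppose that the expected number of violated blocks is at most $D$. Then the majority $F$ of the signs of five independent copies of $f$ satisfies*

$$\mathbb E\,P(U\cap\{F\ne c\})\le C(k,\tau,a_0)\,(D/n)^{1/k}.$$

*Proof of Lemmas 3.3 and 3.4.* See Appendix A.2. □

For a weak learner, these lemmas show that a majority of five constant-step BlockBoost runs is minimax optimal up to constants. It makes $O(\log(eT/d))$ calls. Our algorithm for an exact learner searches over families of blocks and is not efficient.

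## 4 Extensions to Growing Blocks and Mixing Sequences

Section 4.1 lets the block size grow with the sample. Section 4.2 returns to dependent data, and Sections 4.3 and 4.4 discuss the consequences and the remaining questions.

### 4.1 Growing blocks

For $0\le y_1\le2y_2$, put

$$\Lambda(y_1,y_2)=1-y_1-y_2+3\,(y_1^2y_2/4)^{1/3}.$$

When $y_1>0$, differentiation gives

$$\Lambda(y_1,y_2)=\min_{z\ge1}\big[1+y_1(z-1)+y_2(z^{-2}-1)\big],\tag{4.1}$$

with the minimum at $z=(2y_2/y_1)^{1/3}$. Set

$$\alpha=\min\Big\{1,\frac{1-\theta}{2\theta}\Big\},\qquad v=\min\Big\{1,\frac{2\theta}{1-\theta}\Big\},\qquad\text{so that}\quad\frac\alpha v=\frac{1-\theta}{2\theta}.$$

For $p\in[0,1-\theta]$, define

$$\Phi_{\rm wk}(p)=e^{-\mathrm{kl}(1-\theta\|p)},\qquad\Phi_{\rm ex}(p)=\Lambda\big(vp,\ \alpha(1-p)\big).$$

Both functions are continuous and strictly increasing, and both equal $1$ at $p=1-\theta$. For $\Phi_{\rm ex}$, monotonicity follows from (4.1), whose bracket increases strictly with $p$ when $z>1$. Also $\Phi_{\rm wk}(0)=0$ and $\Phi_{\rm ex}(0)=1-\alpha$. For $\rho\in[0,\infty]$, let

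$$p_\star(\rho)=\min\{p\in[0,1-\theta]:\Phi_\star(p)\ge e^{-\rho}\}.$$

**Theorem 4.1 (Growing blocks, i.i.d. data).** *Fix $d\ge6$ and $\gamma$. If $L\to\infty$ and $(\log T)/L\to\rho\in[0,\infty]$, then, for both kinds of learner,*

$$\mathcal E_\star(K,L)\longrightarrow\tfrac12\,p_\star(\rho).$$

*Proof.* See Appendices A.3 and A.4. □

**Corollary 4.2.** *Fix $d\ge6$ and $\gamma$, and let $L\to\infty$.*

1. *If $\log T=o(L)$, both minimax errors tend to $1/2-\gamma$.*
2. *$\mathcal E_{\rm wk}\to0$ if and only if $L=o(\log T)$. The same holds for $\mathcal E_{\rm ex}$ when $\gamma\le1/6$.*
3. *When $\gamma>1/6$, $\mathcal E_{\rm ex}\to0$ if and only if $\displaystyle\liminf\frac{\log T}{L}\ge\log\frac{4\gamma}{6\gamma-1}$.*

*Proof.* We have $p_\star(0)=1-\theta$, and $p_\star(\rho)=0$ exactly when $e^{-\rho}\le\Phi_\star(0)$. Apply Theorem 4.1 along subsequences. □

The upper bound needs no adaptive reweighting. The booster calls the learner on single blocks and uses held-out data to choose a Boolean function of boundedly many answers. Two lemmas explain why this suffices.

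Call $h\in H$ an *$\eta$-answer* to $Q$ if $Q(h\ne c)$ is at most $1/2-\gamma+\eta$ in the weak model, or at most $\min_{g\in H}Q(g\ne c)+\eta$ in the exact model.

**Lemma 4.3.** *Fix $\eta,\rho_1\in(0,\infty)$, and let $\mathrm{KL}(Q\|P)\le\rho_1$. Called on one block of law $P^L$, the learner returns an $\eta$-answer to $Q$ with probability at least $e^{-(\rho_1+o(1))L}$. The $o(1)$ term depends only on $L,d,\eta,\rho_1$.*

For a partition $\mathcal F$ of $\mathcal X$, let $\operatorname{err}(\mathcal F)$ be the least error of a classifier that is constant on its cells. We identify a partition with the cell containing $X\sim P$, and write $I$ for mutual information.

**Lemma 4.4.** *Let $p\in(0,1-\theta)$ and $\rho_1<\infty$ satisfy $\Phi_\star(p)>e^{-\rho_1}$. There are $\eta,\kappa>0$ and an integer $n_0$, depending only on $\theta,p,\rho_1$, with the following property.*

*For every task of kind $\star$ and every $P$, there is a partition $\mathcal A$ with at most $2^{n_0+1}$ cells such that, whenever $\operatorname{err}(\mathcal F)\ge p/2$, some $Q$ with $\mathrm{KL}(Q\|P)\le\rho_1$ has*

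$$I(h;\mathcal A\mid\mathcal F)\ge\kappa\qquad\text{for all its }\eta\text{-answers }h.$$

*Proof of Lemmas 4.3 and 4.4.* See Appendix A.4. □

For an exact learner, a new hypothesis need not say anything about the label by itself. For this reason progress is measured on $\mathcal A$, which records the label together with the values of a few useful hypotheses.

### 4.2 Mixing sequences

**Theorem 4.5.** *Fix $d\ge6$ and $\delta>0$.*

1. *Let $\gamma\le1/6$. For every $L\ge2$, every $K$ and every block booster, there are an exact task and a stationary one-dependent sequence on which the expected error is at least $1/8-\delta$.*
2. *For every $\gamma\in(0,1/2)$ there are $L_0,C,\lambda>0$, depending only on $\gamma,\delta$, with the following property. For every $L\ge L_0$, every $K$ and every block booster, there are an exact task and a stationary sequence with $\beta(n)\le Ce^{-\lambda n}$ on which the expected error is at least $1/2-\gamma-\delta$.*

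*Proof.* See Appendix A.3. □

The failure comes from the weights, since these sequences are easy to learn from. Keep one observation in every $\lceil(2/\lambda)\log T\rceil$. By Yu's blocking lemma [21], the retained sample is within total variation $O(1/T)$ of an i.i.d. sample. AdaBoost on it has vanishing error, uniformly over the tasks.

### 4.3 Discussions

The generalization analysis of [2, Section 3.3] requires $K\beta(L)\to0$. Suppose that $L$ is chosen to ensure this for all sequences with $\beta\le b$, by imposing $Kb(L)\to0$ for a positive envelope $b$. Then $L\to\infty$, and eventually $\log K\le\log(1/b(L))$. The class contains the i.i.d. sequences, so Theorem 4.1 applies.

For a polynomial envelope we get $\rho=0$. No block booster then has an asymptotically better guarantee than one call to the learner. For $b(n)=e^{-\lambda n}$, the worst-case error is asymptotically at least $p_\star(\lambda)/2$.

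This is compatible with the guarantees stated in [2], which concern the block error and the gap between training and test error. Our results show that the error itself can remain large.

### 4.4 Future work

We have not tracked the dependence of the constants in Theorem 3.1 on $L$ and $\gamma$. We do not know whether the exact-learner rates can be attained efficiently, or what rates BlockBoost attains with its original step size. Label noise and the regression variant are outside our model.

## 5 Conclusion

We asked how much boosting is possible with block-constant weights and a black-box learner. On noiseless i.i.d. data, a fixed block size changes the sample complexity from $d/\varepsilon$ to $d/\varepsilon^{k_\star}$, and a growing block size gives the limiting error $p_\star(\rho)/2$. Both statements have matching upper and lower bounds. On mixing data, block weights can prevent consistency altogether. These worst-case limits apply to every step size, stopping rule and aggregation rule. Passing them requires weights that vary within blocks, other access to the hypothesis class, or further assumptions on the problem.

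## A Proofs of main results

### A.1 Lower bound for a fixed block size

**Construction A.** Let $\mathcal X_0=\{x_0\}$, $\mathcal X_1=\{1,\dots,N\}$ and $m=\lfloor d/2\rfloor-1\ge d/4$. Let $H_0$ consist of the functions that equal $+1$ at $x_0$ and are constant on $\mathcal X_1$ apart from at most $m$ exceptions. Its VC-dimension is at most $2m+1$. Hence $H_\xi=H_0\cup\{g_\xi\}$ has VC-dimension at most $2m+2\le d$, whatever $g_\xi$ is. We choose $g_\xi$ as follows.

- In the weak model, and in the exact model with $\theta>1/3$, take $g_\xi=c_\xi$. Then (2.1) is immediate.
- In the exact model with $\theta\le1/3$, let $g_\xi$ equal $-1$ at $x_0$ and $\xi$ on $\mathcal X_1$. The average of $g_\xi$ and the two members of $H_0$ that are constant on $\mathcal X_1$ has margin $1/3$ everywhere. So (2.1) holds.

Call a block *heavy* if it contains at least $k=k_\star$ hard observations.

**Claim.** *If the heavy blocks contain at most $m$ hard observations in total, the sample is good.*

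Let $h_\pm\in H_0$ agree with $\xi$ on the hard points of the heavy blocks, and equal $\pm1$ on the other hard points. Their mean error is zero on a heavy block. On a block with $j<k$ hard observations it is at most $j/(2L)$. There are three cases.

- In the weak model, $j\le(1-\theta)L$, so $j/(2L)\le1/2-\gamma$.
- In the exact model with $\theta>1/3$, we have $j=0$.
- In the exact model with $\theta\le1/3$, we have $j\le2L/3$. So $j/(2L)\le(L-j)/L$, which is the error of $g_\xi$ on the block.

These inequalities are preserved by convex combinations of blocks. For each block query, one of $h_\pm$ thus has edge $\gamma$ in the first case, and is at least as good as $g_\xi$ in the other two. This proves the claim.

*Proof of the lower bound in Theorem 3.1.* Give $\mathcal X_1$ mass $p=(m/(2^{L+1}T))^{1/k}\le1$. The expected number of hard observations in heavy blocks is at most $KL\binom Lkp^k\le m/2$. By Markov's inequality, the sample is good with probability at least $1/2$. Letting $N\to\infty$ in Lemma 3.2 gives

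$$\mathcal E_\star\ge\frac p4\ge\frac14\Big(\frac d{2^{L+3}T}\Big)^{1/k}.\qquad\square$$

### A.2 Upper bound for a fixed block size

*Proof of Lemma 3.3.* This is the usual multiplicative-weights calculation [9]. By Hoeffding's lemma, each normalizing factor is at most $\exp(-\tau\theta_0+\tau^2/2)$. Multiplying them gives

$$\frac1{|\mathcal B|}\sum_{j\in\mathcal B}e^{-\tau M\operatorname{mar}_j(f)}\le e^{-M\tau\theta_0+M\tau^2/2}.$$

So at most $|\mathcal B|e^{-M\tau^2/2}\le d$ blocks have $\operatorname{mar}_j(f)<\theta_0-\tau=1-k/L+\tau$. In any other block, the sum of $cf$ is at least $L-k+L\tau$. The last $L-k$ entries contribute at most $L-k$, so the first $k$ contribute at least $k\tau$. □

*Proof of Lemma 3.4.* Put $u=(D/n)^{1/k}$ and $q(x)=\mathbb P(c(x)f(x)\le0)$. Fix $S\subseteq U$ with $s=P(S)\ge u$. Let $\varphi(t)=\min\{1,\max\{0,1-t/\tau\}\}$. For a block $B=(x_1,\dots,x_L)$, define

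$$\psi_f(B)=\mathbb 1\{B\in S^k\times V\}\ \varphi\Big(\frac1k\sum_{i\le k}c(x_i)f(x_i)\Big).$$

The sum of $\psi_f$ over the sample is at most the number of violated blocks. The mean of $\psi_f$ under $P^L$ is at least $a_0P(S\cap\{cf\le0\})^k$.

Let $N_S$ count the sampled blocks in $S^k\times V$, so that $\mathbb EN_S\le ns^k$. Apply symmetrization, then contraction, then (2.2) to each of the $k$ coordinates. This gives

$$\mathbb E\sup_{f'\in\operatorname{conv}G}\sum_{j\le n}\big(P^L\psi_{f'}-\psi_{f'}(B_j)\big)\le\frac{2C_0}\tau\,\mathbb E\sqrt{DN_S}\le\frac{2C_0}\tau\sqrt{Dns^k}.$$

Dividing by $n$, we obtain

$$a_0\,\mathbb E\big[P(S\cap\{cf\le0\})^k\big]\le u^k+\frac{2C_0}\tau(us)^{k/2}.$$

Since $u\le s$, Jensen's inequality gives $\int_Sq\,dP\le C_1\sqrt{us}$ for some $C_1=C_1(k,\tau,a_0)\ge1$.

Now take $S=U\cap\{q>t\}$ with $0<t<1$. Either $P(S)<u$, or $tP(S)\le C_1\sqrt{uP(S)}$. In both cases $P(S)\le C_1^2u/t^2$. Therefore

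$$\int_Uq^3\,dP=\int_0^13t^2P(U\cap\{q>t\})\,dt\le3C_1^2u.$$

A majority of five independent copies errs at $x$ with probability at most $10q(x)^3$, which completes the proof. □

*Proof of the upper bound in Theorem 3.1.* Write $k=k_\star$ and $u=(d/T)^{1/k}$. Constants may depend on $L$ and $\gamma$. The bound is trivial if $K<10$. Otherwise, form ten disjoint groups of $n=\lfloor K/10\rfloor$ blocks.

For a weak learner, apply Lemma 3.3 with $\theta_0=\theta$ to each of five groups. Lemma 3.4, with $U=\mathcal X$, $V=\mathcal X^{L-k}$ and $D=d$, gives the bound. This also settles the exact model for $L=1$. We now assume an exact learner and $L\ge2$.

*Step 1: candidates.* For each nonempty family $\mathcal B$ of blocks within one of the first five groups, compute a function $f_{\mathcal B}$ as follows.

- If $\theta\le1/3$, run the procedure of Lemma 3.3 with $\theta_0=(2k-L)/L$. This exceeds $1-k/L$ because $3k>2L$.
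- If $\theta>1/3$, take the answer to uniform weights on $\mathcal B$, and set $M=1$.

For the empty family, reuse the function of the whole group. Let $\mathcal G$ be the set of all majorities of five signs $\operatorname{sgn}f_{\mathcal B}$, one from each group. The booster can compute $\mathcal G$.

Put $\theta_1=\theta$ if $\theta\le1/3$, and $\theta_1=(3\theta-1)/2$ otherwise. Call $g\in H$ *eligible* if $\theta\le1/3$ or $P(g=c)\ge\theta_1$. We show that each eligible $g$ has a candidate $G_g\in\mathcal G$ with

$$\mathbb E\,P(g=c,\ G_g\ne c)\le Cu.\tag{A.1}$$

Let $U=\{g=c\}$. In each group, select the blocks in $U^k\times V$, where $V$ is chosen as follows.

- If $\theta\le1/3$, take $V=\mathcal X^{L-k}$. Then $g$ has margin at least $\theta_0$ on each selected block. By exactness, the hypothesis of Lemma 3.3 holds, so at most $d$ blocks are violated.
- If $\theta>1/3$, take $V=U^{L-1}$ and $a_0=\theta_1^{L-1}$. Then $g$ makes no error on the selected blocks, and neither does the exact learner. No block is violated for $\tau=1$.

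In both cases, Lemma 3.4 gives (A.1).

*Step 2: a good combination exists.* There is a distribution $\pi'$ on the eligible hypotheses with mean margin at least $\theta_1$ everywhere. For $\theta\le1/3$ this is (2.1). For $\theta>1/3$, let $Q$ be any distribution, and let $g=\mathcal W((2Q+P)/3)$. Then $2\mathbb E_Q[cg]+\mathbb E_P[cg]\ge3\theta$. This implies both $\mathbb E_Q[cg]\ge\theta_1$ and $P(g=c)\ge\theta_1$, so the minimax theorem supplies $\pi'$.

Let $f^*=\sum_g\pi'(g)G_g$ and $\varepsilon^*=P(cf^*<\theta_1/2)$. Pointwise, $cG_g\ge cg-2\cdot\mathbb 1\{g=c,G_g\ne c\}$. Markov's inequality and (A.1) give

$$\mathbb E\varepsilon^*\le\frac4{\theta_1}\sum_g\pi'(g)\,\mathbb E\,P(g=c,\ G_g\ne c)\le Cu.$$

*Step 3: learning the combination.* In each of the last five groups, keep the first observation of every block. Choose $f\in\operatorname{conv}\mathcal G$ to minimize the number of these observations with $cf<\theta_1/2$. Output the majority of the five signs.

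Condition on the first five groups. By comparison with $f^*$, each of these minima has expectation at most $n\varepsilon^*$. Apply Lemma 3.4 to blocks of length one, with $U=\mathcal X$, $\tau=\theta_1/2$ and $D=1+\operatorname{VC}(\mathcal G)+n\varepsilon^*$. The conditional expected error is at most

$$C\Big(\frac{1+\operatorname{VC}(\mathcal G)}n+\varepsilon^*\Big).$$

Every candidate is the same fixed function of $5M$ members of $H$. If $\mathcal G$ shatters $m'\ge d$ points, then $2^{m'}\le(em'/d)^{5Md}$, and hence $m'\le CdM^2$. For $\theta>1/3$ we have $M=k=1$. For $\theta\le1/3$ we have $k\ge2$ and

$$\frac{dM^2}n\le C\,\frac dT\log^2\frac{eT}d\le C\sqrt{d/T}\le Cu.$$

In both cases the expected error is at most $Cu$. □

### A.3 Lower bounds for growing blocks and mixing sequences

**Construction B.** Fix an integer $n$, and put $a=\lfloor\alpha n\rfloor$ and $b=\lceil vn\rceil$. Let $\mathcal X_0=\mathbb Z_n$ and $\mathcal X_1=\mathbb Z_n\times\{1,\dots,N\}$. The *position* of a point is its coordinate in $\mathbb Z_n$. For $s\in\mathbb Z_n$, let $I_s$ be the set of easy points with position in $\{s,\dots,s+a-1\}$. Let $J_s$ be the set of hard points with position in $\{s,\dots,s+b-1\}$. For signs $\sigma,\sigma'$, define:

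| | on $I_s$ | on $\mathcal X_0\setminus I_s$ | on $J_s$ | on $\mathcal X_1\setminus J_s$ |
|---|---|---|---|---|
| $h_{s,\sigma,\sigma'}$ | $+1$ | $+1$ | $\sigma'$ | $\sigma$ |
| $g_{s,\sigma}$ | $-1$ | $+1$ | $\xi$ | $\sigma$ |

Let $H_0$ consist of the functions $h_{s,\sigma,\sigma'}$, and let $H_\xi$ also contain the functions $g_{s,\sigma}$.

As $s$ goes round $\mathbb Z_n$, each point enters and leaves $I_s\cup J_s$ at most once. On seven points these sets therefore have at most $14$ traces. So $H_\xi$ has at most $6\cdot14<2^7$ traces, and its VC-dimension is at most $6$.

To check (2.1), draw $s,\sigma,\sigma'$ uniformly. Take $g_{s,\sigma}$ with probability $\theta/v\le1$, and $h_{s,\sigma,\sigma'}$ otherwise. The mean margin at a hard point is $(\theta/v)(b/n)\ge\theta$. At an easy point it is

$$1-2(\theta/v)(a/n)\ge1-2\theta\alpha/v=\theta.$$

Finally, for any $Q$,

$$\tfrac12\sum_{\sigma'}Q(h_{s,\sigma,\sigma'}\ne c_\xi)-Q(g_{s,\sigma}\ne c_\xi)=\tfrac12Q(J_s)-Q(I_s).$$

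Thus a sample is good in the exact model if every block satisfies

$$\#\{t:X_t\in J_s\}\le2\,\#\{t:X_t\in I_s\}\qquad\text{for all }s.\tag{A.2}$$

*Proof of the lower bound in Theorem 4.1.* There is nothing to prove if $p_\star(\rho)=0$. Otherwise $\rho<\infty$. Fix $0<p<p_\star(\rho)$, so that $\Phi_\star(p)<e^{-\rho}$. Let $P$ give mass $p$ to $\mathcal X_1$ and be uniform on each of $\mathcal X_0$ and $\mathcal X_1$.

In the weak model, use Construction A. By Chernoff's bound, a block is heavy with probability at most $\Phi_{\rm wk}(p)^L$. Since $T\Phi_{\rm wk}(p)^L\to0$, the sample is good with probability tending to one.

In the exact model, use Construction B. Fix $n$ so large that $y_1=pb/n$ and $y_2=(1-p)a/n$ satisfy $y_1<2y_2$ and $\Lambda(y_1,y_2)<e^{-\rho}$. For one block and one $s$, let $Y$ be the left side of (A.2) minus the right side. By (4.1),

$$\mathbb P(Y>0)\le\min_{z\ge1}\mathbb Ez^Y=\Lambda(y_1,y_2)^L.$$

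Since $nT\Lambda(y_1,y_2)^L\to0$, the sample is again good with probability tending to one.

These probabilities do not depend on $N$. Lemma 3.2 gives $\liminf\mathcal E_\star\ge p/2$, and we let $p\uparrow p_\star(\rho)$. □

*Proof of Theorem 4.5.* For part 1, use Construction A in the exact model. Let $(U_t)$ be fair bits. If $(U_t,U_{t+1})=(1,0)$, let $X_t$ be an independent uniform hard point. Otherwise let $X_t=x_0$. The sequence is stationary and one-dependent, with $P(\mathcal X_1)=1/4$. A block contains at most $\lceil L/2\rceil\le2L/3$ hard observations, so no block is heavy. Apply Lemma 3.2 with $N$ large.

For part 2, choose a rational $p\in(0,1-\theta)$ with $p/2>1/2-\gamma-\delta/3$. Use Construction B with $n$ so large that $pb<2(1-p)a$.

A *letter* specifies a position and whether the point is easy or hard. Take a word $\omega$ of length $\ell$ in which all easy letters occur equally often, all hard letters occur equally often, and the hard letters have total frequency $p$. Let $\omega'$ be $\omega$ followed by one easy letter. Concatenate independent fair choices of $\omega$ and $\omega'$, and take the stationary version. Give each hard letter an independent uniform second coordinate.

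The current word and the location within it form an irreducible finite Markov chain. It is aperiodic because it has cycles of lengths $\ell$ and $\ell+1$. Hence $\beta$ decays exponentially, with constants independent of $N$. The marginal is uniform on $\mathcal X_1$ and gives it mass $p\ell/(\ell+1/2)$. We take $\ell$ large enough that this mass is at least $p-2\delta/3$.

Fix $s$. Give a letter score $2$ if it belongs to $I_s$, score $-1$ if it belongs to $J_s$, and score $0$ otherwise. The score of $\omega$ is $\ell(2(1-p)a-pb)/n$, a positive integer, and the score of $\omega'$ is no smaller. A block consists of at least $L/(\ell+1)-2$ complete words and at most $2\ell$ further letters. Its score is therefore nonnegative once $L\ge L_0=2(\ell+1)^2$. So (A.2) always holds, and Lemma 3.2 with $N$ large completes the proof. □

### A.4 Upper bound for growing blocks

*Proof of Lemma 4.3.* Let $E$ be the set of blocks on which the empirical error of every $h\in H$ is within $\eta/2$ of $Q(h\ne c)$. On $E$, the learner returns an $\eta$-answer to $Q$. Symmetrization, (2.2) and Markov's inequality give $Q^L(E)\ge1-C\sqrt{d/L}/\eta$. By data processing,

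$$L\rho_1\ge\mathrm{KL}(Q^L\|P^L)\ge Q^L(E)\log\frac1{P^L(E)}-\log2.$$

Rearranging proves the claim. □

*Proof of Lemma 4.4.* Call a measure *balanced* if it gives equal mass to the two labels within each cell of $\mathcal F$. In each cell, keep the minority label's part of $P$, and scale the majority label's part down to the same mass. The result has mass $2\operatorname{err}(\mathcal F)\ge p$. Scaling once more gives a balanced measure $\mu\le P$ of mass $p$, whose density depends only on the cell and the label. Put $\nu=P-\mu$.

We will construct $\mathcal A$, $Q$ and a balanced measure $\tilde\mu\le zP$ whose density depends only on the cells of $\mathcal F$ and $\mathcal A$. They will satisfy

$$\int ch\,d\tilde\mu\ge\tau\qquad\text{for every }\eta\text{-answer }h\text{ to }Q,\tag{A.3}$$

where $z,\tau,\eta>0$ depend only on $\theta,p,\rho_1$. The partition $\mathcal A$ will determine $c$ and will not depend on $\mathcal F$.

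This suffices. Indeed, $\psi=c\,d\tilde\mu/dP$ is a function of $(\mathcal F,\mathcal A)$ with $|\psi|\le z$ and $\mathbb E[\psi\mid\mathcal F]=0$. Under the law that makes $h$ and $\mathcal A$ conditionally independent given $\mathcal F$, with the same conditional marginals, $\psi h$ has mean zero. Under the true law its mean is at least $\tau$. Pinsker's inequality gives $\tau\le z\sqrt{2I(h;\mathcal A\mid\mathcal F)}$, so we may take $\kappa=\tau^2/(2z^2)$.

*Weak learner.* Let $n_0=0$, and let $\mathcal A$ be the partition by label. Choose $q\in(1-\theta,1)$ with $\mathrm{kl}(q\|p)\le\rho_1$, and put

$$Q=\frac qp\,\mu+\frac{1-q}{1-p}\,\nu.$$

The log-sum inequality gives $\mathrm{KL}(Q\|P)\le\rho_1$. An $\eta$-answer satisfies

$$\theta-2\eta\le\mathbb E_Q[ch]\le\frac qp\int ch\,d\mu+1-q.$$

With $\eta=(q-1+\theta)/4$, this gives (A.3) for $\tilde\mu=\mu$, $z=1$ and $\tau=2\eta p$.

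*Exact learner, Step 1: constants.* By continuity, choose $\theta'\in(0,\theta)$ such that $\Phi_{\rm ex}(p)$, computed with $\theta'$, still exceeds $e^{-\rho_1}$. Let $\alpha',v'$ be the corresponding parameters, and put

$$y_1=v'p,\qquad y_2=\alpha'(1-p),\qquad r=\frac{y_2}{y_1}=\frac{(1-\theta')(1-p)}{2\theta'p}.$$

Then $y_1<2y_2$ and $y_2=\min\{1-p,\,rp\}$. For $z>1$, define

$$\Delta=y_1z-2y_2z^{-2},\qquad Z=1+y_1(z-1)+y_2(z^{-2}-1).$$

At the minimizer in (4.1), we have $\Delta=0$ and $e^{-\rho_1}<Z<1$. Fix a slightly larger $z$, so that

$$\Delta>0,\qquad0<Z<1,\qquad\frac{\Delta\log z}Z-\log Z\le\rho_1.\tag{A.4}$$

Put $A_0=p(\theta-\theta')/(2(1-\theta'))$, and choose $n_0$ with $(1+1/(2r))/\sqrt{n_0}\le A_0$.

*Step 2: a useful hypothesis.* The mean of $n_0$ independent draws from the distribution $\pi$ of (2.1) has pointwise variance at most $1/n_0$. So there are $g_1,\dots,g_{n_0}\in H$ whose mean is within $n_0^{-1/2}$ of $\mathbb E_\pi g$ in $L^1(P)$. Let $\mathcal A$ be generated by $c,g_1,\dots,g_{n_0}$.

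Write $A(g)=\int cg\,d\mu$ and $B(g)=\nu(g\ne c)$. By (2.1), the average of $A(g_i)-B(g_i)/r$ is at least

$$\theta p-\frac{(1-\theta)(1-p)}{2r}-A_0=A_0.$$

Hence some $g=g_i$ has $A(g)\ge A_0$ and $B(g)\le rA(g)$. Let

$$s=\min\{1,A(g)/y_1\}\ \ge\ s_0:=\min\{1,A_0/y_1\}.$$

Then

$$sy_1\le A(g),\qquad B(g)\le sy_2\le1-p.\tag{A.5}$$

For the bound on $B(g)$, note that $sy_2=rA(g)$ when $s<1$. When $s=1$, use $A(g)\le p$ to get $B(g)\le\min\{1-p,rp\}=y_2$.

*Step 3: splitting the measure.* In a cell $\Gamma$ of $\mathcal F$, let $m_\pm=\mu(\Gamma\cap\{g=c=\pm1\})$. Since $\mu$ is balanced, $m_\pm\le\mu(\Gamma)/2$. Therefore

$$\int_\Gamma cg\,d\mu=2(m_++m_-)-\mu(\Gamma)\le2\min\{m_+,m_-\}.$$

Restricting $\mu$ to $\{g=c\}$ and rebalancing each cell thus leaves mass at least $A(g)$. By (A.5), we can scale the result to a balanced measure $\mu_1\le\mu$ of mass $sy_1$. It is supported on $\{g=c\}$, and its density depends only on the cells of $\mathcal F$ and $\mathcal A$.

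The remainder $\mu_0=\mu-\mu_1$ is balanced, and $\int cg\,d\mu_0=A(g)-sy_1\ge0$. Hence $\mu_0(g\ne c)\le\mu_0(\mathcal X)/2$.

Again by (A.5), there is a measure $\nu_1\le\nu$ of mass $sy_2$ that agrees with $\nu$ on $\{g\ne c\}$. Put $\nu_0=\nu-\nu_1$.

*Step 4: the query.* Define $\tilde\mu=z\mu_1+\mu_0\le zP$ and

$$Q=\frac{\tilde\mu+\nu_0+z^{-2}\nu_1}{Z_s},\qquad Z_s=1-s(1-Z)\in[Z,1].$$

Apply the log-sum inequality to the four pieces $\mu_1,\mu_0,\nu_0,\nu_1$. With (A.4), it gives

$$\mathrm{KL}(Q\|P)\le\frac{s\Delta\log z}{Z_s}-\log Z_s\le\rho_1.$$

For any $h$, we have

$$Z_sQ(h\ne c)\ge\frac12\Big(zsy_1+\mu_0(\mathcal X)-\int ch\,d\tilde\mu\Big),\qquad Z_sQ(g\ne c)\le\frac12\mu_0(\mathcal X)+z^{-2}sy_2.$$

An $\eta$-answer has $Q(h\ne c)\le Q(g\ne c)+\eta$. It therefore satisfies $\int ch\,d\tilde\mu\ge s\Delta-2\eta$. Taking $\eta=s_0\Delta/4$ gives (A.3) with $\tau=s_0\Delta/2$. □

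*Proof of the upper bound in Theorem 4.1.* If $\rho=0$, one query with uniform weights has expected error at most $1/2-\gamma+C\sqrt{d/T}$ by (2.2), which suffices.

Suppose that $\rho>0$, and fix $p\in(p_\star(\rho),1-\theta)$. Choose $\rho_1<\rho_2<\rho$ with $\Phi_\star(p)>e^{-\rho_1}$. Take $\eta,\kappa,n_0$ from Lemma 4.4, and let

$$R=\lfloor(n_0+1)(\log2)/\kappa\rfloor+1.$$

The booster queries each of the first $\lfloor K/2\rfloor$ blocks separately. Among all Boolean functions of $R$ answers, it outputs one with the least empirical error on the remaining blocks.

For the analysis, split the queried blocks into $R$ groups of at least $e^{\rho_2L}$ blocks each. This is possible for large $L$. Start with the trivial partition $\mathcal F_0$.

At step $i\le R$, stop if $\operatorname{err}(\mathcal F_{i-1})<p/2$. Otherwise, take the distribution $Q$ that Lemma 4.4 provides for $\mathcal F_{i-1}$. It depends only on the earlier groups. By Lemma 4.3, group $i$ supplies an $\eta$-answer $h_i$ to $Q$ with probability $1-o(1)$. Refine $\mathcal F_{i-1}$ by $h_i$ to obtain $\mathcal F_i$.

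Each refinement lowers the conditional entropy of $\mathcal A$ by at least $\kappa$. That entropy starts at no more than $(n_0+1)\log2$, so $R$ refinements are impossible. With probability $1-o(1)$, some Boolean function of at most $R$ answers therefore has error below $p/2$.

There are at most $2^{2^R}K^R$ candidates and at least $T/2$ held-out observations. By Hoeffding's inequality and a union bound, the final selection adds $O(\sqrt{(2^R+R\log K)/T})=o(1)$ to the expected error. All these estimates are uniform over tasks and over $P$. Hence $\limsup\mathcal E_\star\le p/2$, and we let $p\downarrow p_\star(\rho)$. □
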